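\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{\|#1\|_{\lambda}}

\begin{document}
\title{A Short Convergence Proof for Variance-Reduced Gradient Tracking in Nonconvex Zeroth-Order Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theory of the distributed zeroth-order method of Mu, Tang, Song and Li, which feeds a variance-reduced gradient estimator into gradient tracking. We give a short, self-contained proof of their $\mathcal{O}(1/k)$ bounds for smooth nonconvex objectives, for their whole range of step-sizes and with constants no larger than theirs. The estimator is compared with the finite-difference gradient, for which its mean-square error obeys an exact identity, and all errors are measured in one norm on trajectories. The coupling between estimation, tracking and consensus then reduces to a single scalar inequality. Geometric weights in the same norm give their linear convergence theorem for gradient dominated objectives. The oracle complexities $\mathcal{O}(d/\epsilon)$ and $\mathcal{O}(d\kappa\ln(1/\epsilon))$ follow.
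\end{abstract}

\section{Introduction}
Suppose that $N$ agents, each communicating only with its neighbors in a network, wish to minimize
\begin{equation}\label{problem}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb{R}^d.
\end{equation}
The function $f_i$ is smooth, possibly nonconvex, and private to agent $i$, who can evaluate it but has no access to its gradient.

When gradients are available, gradient tracking~\cite{xu,nos,qu} solves such problems with a constant step-size. The work~\cite{xu} analyzed tracking through sums of squared errors along the trajectory. The paper~\cite{nos} obtained linear rates under strong convexity by a small-gain argument in geometrically weighted sequence norms, a classical tool of feedback theory~\cite{dv}. For nonconvex finite sums, tracking was combined with recursive variance reduction in~\cite{sun,xin}, and with the PAGE estimator of~\cite{page} in~\cite{metelev}.

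In the zeroth-order setting, \cite{tang} applied tracking to finite differences along all coordinates, at a cost of $2d$ queries per iteration. Mu, Tang, Song and Li~\cite{mu} lowered the expected cost per iteration to a constant, and retained the complexity $\mathcal{O}(d/\epsilon)$, by means of a PAGE-type estimator called VR-GE. The recent paper~\cite{zhang} avoids full refreshes altogether, but it treats a different algorithm under strong convexity. The only proof of the theorems of~\cite{mu} that we know is the original one. It derives a $3\times3$ system of one-step inequalities, compresses it to a symmetric $2\times2$ system, and estimates the spectral norm of the latter.

In this paper we prove the same theorems without any matrix recursion or composite Lyapunov function; Table~\ref{comparison} compares the two arguments. First, we measure VR-GE against the $2d$-point estimator instead of the true gradient. Its error then starts at zero, and each step either resets it or adds a centered increment, so no bias enters the recursion. Second, we sum over time before combining any estimates. The estimator and the network become two independent norm bounds, which are joined by the triangle inequality. One scalar $Q$ then controls every error, and it satisfies $Q\le Q/24+(\text{terms handled by the descent inequality})$.

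The tools have clear precedents. Trajectory norms and the small-gain viewpoint come from~\cite{dv,xu,nos}. The variance recursion, and the descent inequality that keeps the negative step-length term, follow the analysis of PAGE~\cite{page,linote}. Comparing a recursive estimator with a finite-difference gradient is familiar from centralized zeroth-order methods~\cite{ji}. Our contribution is the short argument that obtains all six bounds of~\cite{mu} from these tools. No result of the cited papers is used without proof.

\begin{table}[ht]
\centering
\caption{Structure of the Two Convergence Proofs}\label{comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & proof in \cite{mu} & this paper\\
\midrule
estimator error & inequality with bias cross terms & exact identity\\
coupling of errors & $3\times3$ system, reduction, spectral norm & one scalar inequality\\
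gradient dominated case & a further $2\times2$ system & same lemmas with $\lambda<1$\\
coefficient of $L^2R_u$ in \eqref{T1a} & at least $126/(1-\sigma^2)$ & $14$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $e_l$ for the $l$-th coordinate vector of $\mathbb{R}^d$, and $[v]_l$ for the $l$-th entry of $v$. Vectors $a_1,\dots,a_N\in\mathbb{R}^d$ are stacked into $a\in\mathbb{R}^{Nd}$, whose mean and disagreement are $\bar a=\frac1N\sum_i a_i$ and $\tilde a=a-\mathbf{1}_N\otimes\bar a$.

\section{Formulation and Preliminaries}
\subsection{Problem Formulation}
Communication is described by a doubly stochastic matrix $W\in\mathbb{R}^{N\times N}$ with
\[
\sigma=\big\|W-\tfrac1N\mathbf{1}_N\mathbf{1}_N^T\big\|_2<1 .
\]
We study problem~\eqref{problem} under the two hypotheses of~\cite{mu}.

\begin{assumption}\label{smooth}
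Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$, and $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}\label{PL}
Assumption~\ref{smooth} holds, and there is $\mu>0$ such that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}

\subsection{Preliminaries on Finite Differences}
For $h:\mathbb{R}^d\to\mathbb{R}$ and a radius $u>0$, the $2d$-point and coordinate-wise estimators are
\[
G_h^{(2d)}(x,u)=\sum_{l=1}^d\frac{h(x+ue_l)-h(x-ue_l)}{2u}\,e_l,
\qquad
G_h^{(c)}(x,u,l)=d\,\big[G_h^{(2d)}(x,u)\big]_l\,e_l .
\]
If $\nabla h$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{taylor}
|h(x+v)-h(x)-\langle\nabla h(x),v\rangle|\le\tfrac L2\|v\|^2 .
\end{equation}
Taking $v=\pm ue_l$ shows that each central difference is within $Lu/2$ of the partial derivative. Hence
\begin{equation}\label{bias}
\big\|G_h^{(2d)}(x,u)-\nabla h(x)\big\|\le\tfrac12Lu\sqrt d .
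\end{equation}

\section{The Algorithm}
The method of~\cite{mu} has a step-size $\alpha>0$, a refresh probability $p$, and deterministic radii $u_i^k>0$. Abbreviate $G_i^k=G_{f_i}^{(2d)}(x_i^k,u_i^k)$. Starting from $x_i^0=0$ and $s_i^0=g_i^0=G_i^0$, it iterates
\begin{equation}\label{alg}
\begin{aligned}
x^{k+1}&=(W\otimes I_d)(x^k-\alpha s^k),\\
g_i^{k+1}&=\begin{cases}
G_i^{k+1},&\zeta_i^{k+1}=1,\\
g_i^k+G_{f_i}^{(c)}(x_i^{k+1},u_i^{k+1},l_i^{k+1})-G_{f_i}^{(c)}(x_i^{k},u_i^{k},l_i^{k+1}),&\zeta_i^{k+1}=0,
\end{cases}\\
s^{k+1}&=(W\otimes I_d)(s^k+g^{k+1}-g^k).
\end{aligned}
\end{equation}
Here $\zeta_i^{k+1}\sim\mathrm{Ber}(p)$ and the uniform index $l_i^{k+1}\in\{1,\dots,d\}$ are independent of each other and of the past. The vector $g_i^k$ is the VR-GE. Agent $i$ computes all of $G_i^k$ only at a refresh, so an iteration costs it $2dp+4(1-p)$ queries in expectation. Each iterate takes finitely many values, and so all expectations below are finite.

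\section{Convergence Results}
Let $\nabla F(x)$ be the stack of the vectors $\nabla f_i(x_i)$. As in~\cite{mu}, put
\[
\delta^k=\E f(\bar x^k)-f^*,\quad
E_x^k=\E\|\tilde x^k\|^2,\quad
E_s^0=\|\tilde s^0\|^2,\quad
E_g^0=\|g^0-\nabla F(x^0)\|^2,
\]
\[
C_u=d\Big[(1-p)\Big(4d+\frac2p\Big)+\frac p4\Big],\qquad
\chi=\frac14-\frac18\sqrt{3+\sigma^2}.
\]
The following are Theorems 1 and 2 of~\cite{mu}, with the original constants.\footnote{The summand in \eqref{T1b} is printed as $E_x^k$ in~\cite{mu}; the proof given there shows that $E_x^\tau$ is meant.}

\begin{theorem}\label{thm1}
Let Assumption~\ref{smooth} hold and $p\in(0,1]$. Let each sequence $(u_i^k)_k$ be non-increasing and square-summable, and let
\[
\alpha L=c\sqrt{\frac{p}{d(1-p)+1}},\qquad 0<c\le\Big(\frac{1-\sigma^2}{28}\Big)^2 .
\]
Set
\[
R_0=\frac1N\Big[(E_g^0)^2+\frac{48c^2p}{1-\sigma^2}(E_s^0)^2\Big]^{1/2},\qquad
R_u=\frac{C_u}{Np}\sum_{\tau=0}^\infty\sum_{i=1}^N(u_i^\tau)^2 .
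\]
For every $k\ge1$, the iterates of~\eqref{alg} satisfy
\begin{align}
\frac1k\sum_{\tau=0}^{k-1}\E\|\nabla f(\bar x^\tau)\|^2
&\le\frac1k\Big(\frac2\alpha\delta^0+\frac{4R_0}{\chi p}+\frac{9L^2R_u}{2\chi}\Big),\label{T1a}\\
\frac1{kN}\sum_{\tau=0}^{k-1}E_x^\tau
&\le\frac1k\Big(\frac{216c^2}{\alpha L^2\chi}\delta^0+\frac{3R_0}{\chi pL^2}+\frac{5R_u}{2\chi}\Big),\label{T1b}\\
\frac1{kN}\sum_{\tau=0}^{k-1}\sum_{i=1}^N\E\|s_i^\tau-\nabla f(\bar x^\tau)\|^2
&\le\frac1k\Big(\frac{108c^2}{\alpha^2L\chi}\delta^0+\frac{3R_0}{2\alpha L\chi p}+\frac{5LR_u}{4\alpha\chi}\Big).\label{T1c}
\end{align}
\end{theorem}

For $p=1/d$, an iteration costs at most six queries in expectation, $\alpha=c/(Ld)$, and $C_u/p\le6d^3$. Choose radii with $\sum_\tau(u_i^\tau)^2=\mathcal{O}(d^{-2})$, and regard $L$, $\sigma$, $c$ and the initial errors as constants. Then the right side of~\eqref{T1a} is $\mathcal{O}(d/k)$, which gives the oracle complexity $\mathcal{O}(d/\epsilon)$ per agent.

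\begin{theorem}\label{thm2}
Let Assumption~\ref{PL} hold, with parameters as in Theorem~\ref{thm1}. Set
\[
\lambda=\max\Big\{1-\alpha\mu,\,1-\frac{\chi p}2\Big\},\qquad
\mathfrak{R}_u^k=\frac{C_u}{pN}\sum_{\tau=0}^{k-1}\lambda^\tau\sum_{i=1}^N(u_i^{k-\tau-1})^2 .
\]
Then, with implied constants independent of $k$,
\begin{gather*}
\delta^k\le\mathcal{O}(\lambda^k)+\frac{9\alpha L^2}{2\chi}\mathfrak{R}_u^k,\qquad
\frac1NE_x^k\le\mathcal{O}(\lambda^k)+\frac98p\,\mathfrak{R}_u^k,\\
\frac1N\sum_{i=1}^N\E\|s_i^k-\nabla f(\bar x^k)\|^2\le\mathcal{O}(\lambda^k)+\frac{9Lp}{16\alpha}\mathfrak{R}_u^k .
\end{gather*}
\end{theorem}

For $p=1/d$ and $\kappa=L/\mu$ we have $1-\lambda=\min\{c/\kappa,\chi/2\}/d$. Rapidly decreasing radii, such as $(u_i^\tau)^2=d^{-2}(\lambda/2)^\tau$, therefore give the complexity $\mathcal{O}(d\kappa\ln(1/\epsilon))$.

\section{Theoretical Analysis}
We attach one constant to the estimator and one to the network:
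\[
K=\sqrt{\frac{d(1-p)+1}{p}}\ge1,\qquad H=\frac{7}{3(1-\sigma^2)}>2 .
\]
The step-size condition and the identity $\chi=(1-\sigma^2)/(16+8\sqrt{3+\sigma^2})$ give
\begin{equation}\label{par}
\alpha LK=c,\qquad cH^2\le\frac1{144},\qquad \chi\le\frac{1-\sigma^2}{28}=\frac1{12H}.
\end{equation}

Fix a horizon $n\ge0$ and any $\lambda\in[1-\chi p/2,\,1]$. Theorem~\ref{thm1} needs only $\lambda=1$. For a random sequence $a=(a^0,\dots,a^n)$ in $\mathbb{R}^{Nd}$, define the norm
\[
\tn{a}=\Big(\frac1N\sum_{\tau=0}^n\lambda^{-\tau}\,\E\|a^\tau\|^2\Big)^{1/2}.
\]
A sequence $v$ in $\mathbb{R}^d$ is identified with $\mathbf{1}_N\otimes v$, so that $\tn{v}^2=\sum_{\tau=0}^n\lambda^{-\tau}\E\|v^\tau\|^2$. Let $(\Delta a)^\tau=a^{\tau+1}-a^\tau$ for $\tau<n$, and $(\Delta a)^n=0$. The weights are non-decreasing, so the triangle inequality gives
\begin{equation}\label{diff}
\tn{\Delta a}\le2\tn{a}.
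\end{equation}
The radii enter only through~\eqref{bias}, which now reads
\begin{equation}\label{B}
\tn{G-\nabla F(x)}\le B:=\frac L2\sqrt{dU_n},\qquad
U_n:=\frac1N\sum_{\tau=0}^n\lambda^{-\tau}\sum_{i=1}^N(u_i^\tau)^2 .
\end{equation}
Assumption~\ref{smooth} and~\eqref{par} are in force in all four lemmas below.

\subsection{The Variance of VR-GE}
The distance from $g$ to $G$ is controlled by the increments of $G$ alone.

\begin{lemma}\label{est}
We have $\tn{g-G}^2\le2(K^2-1)\tn{\Delta G}^2$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:est}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
Multiplication by $W$ preserves means, and $s^0=g^0$. Therefore
\begin{equation}\label{mean}
\bar s^\tau=\bar g^\tau,\qquad \bar x^{\tau+1}=\bar x^\tau-\alpha\bar g^\tau .
\end{equation}
With $J=\frac1N\mathbf{1}_N\mathbf{1}_N^T$, the matrix $(I-J)W=W-J$ annihilates $\mathbf{1}_N$ and has norm $\sigma$. Therefore
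\begin{equation}\label{dis}
\|\tilde x^{\tau+1}\|\le\sigma\|\tilde x^\tau-\alpha\tilde s^\tau\|,\qquad
\|\tilde s^{\tau+1}\|\le\sigma\|\tilde s^\tau+g^{\tau+1}-g^\tau\|.
\end{equation}
One lemma covers both recursions.

\begin{lemma}\label{mix}
If $\|a^{\tau+1}\|\le\sigma\|a^\tau+b^\tau\|$ for all $\tau<n$, then $\tn{a}^2\le\frac HN\E\|a^0\|^2+(H-1)^2\tn{b}^2$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:mix}.
\end{proof}

The central step joins Lemmas~\ref{est} and~\ref{mix}. It bounds every error by the size of the mean search direction and by the data. Write
\[
r^\tau=s^\tau-\mathbf{1}_N\otimes\nabla f(\bar x^\tau),\qquad
V=\tn{\bar g},\qquad A=\frac{cH}{N}E_s^0,\qquad R=A+K^2B^2 .
\]

\begin{lemma}\label{loop}
We have
\[
\tn{\bar g-\nabla f(\bar x)}^2\le14(c^2V^2+R),\qquad
c\tn{r}^2\le A+\tfrac38(c^2V^2+R),\qquad
\tn{\tilde x}\le\alpha H\tn{r}.
\]
\end{lemma}
\begin{proof}
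This is proved in Appendix~\ref{app:loop}.
\end{proof}

Since $\alpha L\le c$, the last bound and~\eqref{par} imply
\begin{equation}\label{xr}
L^2\tn{\tilde x}^2\le\frac{\alpha L}{144}\tn{r}^2 .
\end{equation}
It remains to eliminate $V$, and the descent inequality does so.

\begin{lemma}\label{desc}
The sum
\[
\Phi=\sum_{\tau=0}^n\lambda^{-\tau}\Big[\frac2\alpha(\delta^{\tau+1}-\delta^\tau)+\E\|\nabla f(\bar x^\tau)\|^2\Big]
\]
satisfies $\Phi\le14R$. If $\Phi\ge-2\delta^0/\alpha$, then also
\begin{equation}\label{r}
2c\tn{r}^2\le\frac{3c^2}{\alpha}\delta^0+3A+K^2B^2 .
\end{equation}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:desc}.
\end{proof}

We now express $A$ and $B$ through the constants of the theorems. By definition, $R_0\ge cpE_s^0/N$. Moreover, $8(1-p)/p+p-1/p=(1-p)(7-p)/p\ge0$, so $4C_u/d\ge d(1-p)+1/p$. Thus $4C_u/d$ is at least $pK^2$ and at least $1/p$, and hence at least their geometric mean $K$. Together with~\eqref{par}, this gives
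\begin{equation}\label{const}
A\le\frac{R_0}{12\chi p},\qquad K^2B^2\le\frac{L^2C_uU_n}{p},\qquad KB^2\le L^2C_uU_n .
\end{equation}

To prove Theorem~\ref{thm1}, take $\lambda=1$ and $n=k-1$, so that $K^2B^2\le L^2R_u$. The sum $\Phi$ telescopes, and $\delta^k\ge0$ gives
\[
\Phi\ge\sum_{\tau=0}^{k-1}\E\|\nabla f(\bar x^\tau)\|^2-\frac2\alpha\delta^0 .
\]
Both parts of Lemma~\ref{desc} therefore apply. Using~\eqref{const} and $\alpha L\le c$, we obtain
\begin{align}
\sum_{\tau=0}^{k-1}\E\|\nabla f(\bar x^\tau)\|^2&\le\frac2\alpha\delta^0+\frac{7R_0}{6\chi p}+14L^2R_u,\label{S1}\\
2\alpha L\tn{r}^2&\le\frac{3c^2}{\alpha}\delta^0+\frac{R_0}{4\chi p}+L^2R_u .\label{S2}
\end{align}
As $\chi\le1/28$, a term-by-term comparison shows that~\eqref{S1} implies~\eqref{T1a}, that~\eqref{S2} implies~\eqref{T1c}, and that~\eqref{S2} with~\eqref{xr} implies~\eqref{T1b}. \qed

\begin{remark}
Monotonicity of the radii was not used, so it can be dropped from Theorem~\ref{thm1}. Also, the coefficient of $R_u$ in~\eqref{S1} does not depend on the network.
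\end{remark}

\subsection{Proof of Theorem~\ref{thm2}}
Take $\lambda$ as in the theorem and let $k\ge1$. Gradient dominance and $1-\alpha\mu\le\lambda$ give, for every $n$,
\[
\Phi\ge\frac2\alpha\sum_{\tau=0}^n\lambda^{-\tau}(\delta^{\tau+1}-\lambda\delta^\tau)
=\frac2\alpha\big(\lambda^{-n}\delta^{n+1}-\lambda\delta^0\big)\ge-\frac2\alpha\delta^0 ,
\]
so both parts of Lemma~\ref{desc} apply again. By definition, $\lambda^{k-1}C_uU_{k-1}=p\,\mathfrak{R}_u^k$. With $n=k-1$, the bound $\Phi\le14R$ and~\eqref{const} yield
\[
\delta^k\le\lambda^k\delta^0+7\alpha\lambda^{k-1}A+7\alpha L^2\mathfrak{R}_u^k .
\]

Next take $n=k$. Since $u_i^\tau\le u_i^{\tau-1}$, we have $U_k\le U_0+\lambda^{-1}U_{k-1}$. Multiplying~\eqref{r} by $\lambda^k/K$ and using the last bound of~\eqref{const}, we get
\[
2\alpha L\lambda^k\tn{r}^2\le\lambda^k\Big(\frac{3c^2}\alpha\delta^0+3A+L^2C_uU_0\Big)+L^2p\,\mathfrak{R}_u^k .
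\]
Apply~\eqref{xr}, and keep only the term $\tau=k$ in $\tn{r}^2$ and $\tn{\tilde x}^2$. This gives
\[
\frac1N\E\|r^k\|^2\le\mathcal{O}(\lambda^k)+\frac{Lp}{2\alpha}\mathfrak{R}_u^k,\qquad
\frac1NE_x^k\le\mathcal{O}(\lambda^k)+\frac{p}{288}\mathfrak{R}_u^k .
\]
All three coefficients of $\mathfrak{R}_u^k$ are smaller than those in the theorem. \qed

\section{Conclusion}
We have reproved both convergence theorems of~\cite{mu} from a variance identity, a mixing bound, one scalar inequality and the descent inequality. The construction of the estimator is used only in Lemma~\ref{est}. The argument therefore applies to any estimator that satisfies the bound in that lemma.

\appendix

\section{Proof of Lemma~\ref{est}}\label{app:est}
Let $z=g-G$, so that $z^0=0$. Condition on the history up to iteration $\tau$. This fixes $z_i^\tau$ and $x_i^{\tau+1}$, and hence also $D=G_i^{\tau+1}-G_i^\tau$. With probability $p$ we have $z_i^{\tau+1}=0$. Otherwise
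\[
z_i^{\tau+1}=z_i^\tau+\big(d\,[D]_l\,e_l-D\big)
\]
with $l$ uniform, and the term in parentheses has mean zero and second moment $(d-1)\|D\|^2$. Taking expectations and summing over $i$ gives
\[
\E\|z^{\tau+1}\|^2=(1-p)\Big(\E\|z^\tau\|^2+(d-1)\,\E\|G^{\tau+1}-G^\tau\|^2\Big).
\]
Multiply by $\lambda^{-\tau}/N$ and sum over $\tau<n$ to get $\lambda\tn{z}^2\le(1-p)\big(\tn{z}^2+d\tn{\Delta G}^2\big)$. The lemma follows because $\lambda-(1-p)\ge p/2$ and $d(1-p)/p\le K^2-1$. \qed

\section{Proof of Lemma~\ref{mix}}\label{app:mix}
Let $\rho=1-1/H$. By~\eqref{par} we have $\lambda\ge1-\frac1{3H}$, so $\lambda\rho^2\ge1-\frac1{3H}-\frac2H=\sigma^2$. Square the hypothesis, take expectations, and sum with weights $\lambda^{-\tau-1}/N$. This gives
\[
\tn{a}^2-\tfrac1N\E\|a^0\|^2\le\rho^2\tn{a+b}^2
=\tn{\rho a+\tfrac1H(H-1)b}^2\le\rho\tn{a}^2+\tfrac1H(H-1)^2\tn{b}^2,
\]
where the last step is convexity. Rearrange and multiply by $H$. \qed

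\section{Proof of Lemma~\ref{loop}}\label{app:loop}
Put
\[
m=\tfrac12\alpha LV+L\tn{\tilde x}+B,\qquad Q=Km .
\]
We first bound the errors by $Q$, and then bound $Q$.

By~\eqref{mean} and~\eqref{diff}, $\tn{\Delta x}\le\alpha V+2\tn{\tilde x}$. Smoothness, \eqref{diff} and~\eqref{B} then give
\[
\tn{\Delta G}\le L\tn{\Delta x}+2B\le2m .
\]
By Lemma~\ref{est} and the Cauchy--Schwarz inequality, $m+\tn{g-G}\le\big(1+\sqrt8\sqrt{K^2-1}\big)m\le3Q$. Consequently
\begin{align}
\tn{\Delta g}&\le\tn{\Delta G}+2\tn{g-G}\le6Q,\nonumber\\
\tn{\bar g-\nabla f(\bar x)}&\le\tn{g-\nabla F(\mathbf{1}_N\otimes\bar x)}\le\tn{g-G}+B+L\tn{\tilde x}\le3Q,\label{gQ}
\end{align}
where~\eqref{gQ} uses that averaging over the agents does not increase the norm.

By~\eqref{mean}, $r$ is the orthogonal sum of $\tilde s$ and $\mathbf{1}_N\otimes(\bar g-\nabla f(\bar x))$. Lemma~\ref{mix}, applied to the second recursion in~\eqref{dis}, therefore gives
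\begin{equation}\label{rQ}
c\tn{r}^2\le A+c\big[36(H-1)^2+9\big]Q^2\le A+36cH^2Q^2\le A+\tfrac14Q^2 .
\end{equation}
Applied to the first recursion, where $\tilde x^0=0$, it gives $\tn{\tilde x}\le\alpha H\tn{\tilde s}\le\alpha H\tn{r}$. This is the third claim.

Insert that claim into the definition of $Q$, and use~\eqref{rQ} and $\sqrt c\,H\le1/12$:
\[
Q\le\frac{cV}2+cH\tn{r}+KB\le\frac{cV}2+\frac{\sqrt A}{12}+\frac Q{24}+KB .
\]
Thus $23Q\le12cV+2\sqrt A+24KB$, and the Cauchy--Schwarz inequality yields
\[
Q^2\le\tfrac{724}{529}(c^2V^2+R)\le\tfrac32(c^2V^2+R).
\]
Substituting this into~\eqref{gQ} and~\eqref{rQ} proves the first two claims. \qed

\section{Proof of Lemma~\ref{desc}}\label{app:desc}
Apply~\eqref{taylor} to $f$ along the step in~\eqref{mean}, and use $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$:
\[
\frac2\alpha\big(f(\bar x^{\tau+1})-f(\bar x^\tau)\big)+\|\nabla f(\bar x^\tau)\|^2+(1-\alpha L)\|\bar g^\tau\|^2\le\|\bar g^\tau-\nabla f(\bar x^\tau)\|^2 .
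\]
Take expectations and sum with weights $\lambda^{-\tau}$. By Lemma~\ref{loop}, $\Phi+(1-\alpha L-14c^2)V^2\le14R$. Since $\alpha L\le c\le1/784$, we conclude that
\[
\Phi+\tfrac12V^2\le14R,
\]
which contains the first claim. If $\Phi\ge-2\delta^0/\alpha$, then $V^2\le4\delta^0/\alpha+28R$, and Lemma~\ref{loop} gives
\[
2c\tn{r}^2\le2A+\frac{3c^2}{\alpha}\delta^0+\frac34(1+28c^2)R\le2A+\frac{3c^2}{\alpha}\delta^0+R .
\]
This is~\eqref{r}. \qed

\begin{thebibliography}{99}

\bibitem{xu}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{54th IEEE Conference on Decision and Control}, 2015.

\bibitem{nos}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, pp. 2597--2633, 2017.

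\bibitem{qu}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~5, no.~3, pp. 1245--1260, 2018.

\bibitem{dv}
C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{sun}
H.~Sun, S.~Lu, and M.~Hong, ``Improving the sample and communication complexity for decentralized non-convex optimization: A joint gradient estimation and tracking approach,'' arXiv:1910.05857, 2019.

\bibitem{xin}
R.~Xin, U.~A. Khan, and S.~Kar, ``Fast decentralized non-convex finite-sum optimization with recursive variance reduction,'' arXiv:2008.07428, 2020.

\bibitem{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proceedings of the 38th International Conference on Machine Learning}, 2021, pp. 6286--6295.

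\bibitem{metelev}
D.~Metelev, S.~Chezhegov, A.~Rogozin, A.~Beznosikov, A.~Sholokhov, A.~Gasnikov, and D.~Kovalev, ``Decentralized finite-sum optimization over time-varying networks,'' arXiv:2402.02490, 2024.

\bibitem{tang}
Y.~Tang, J.~Zhang, and N.~Li, ``Distributed zero-order algorithms for nonconvex multiagent optimization,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~8, no.~1, pp. 269--281, 2021.

\bibitem{mu}
H.~Mu, Y.~Tang, J.~Song, and Z.~Li, ``Variance-reduced gradient estimator for nonconvex zeroth-order distributed optimization,'' arXiv:2409.19567.

\bibitem{zhang}
S.~Zhang and Y.~Tang, ``Distributed zeroth-order composite finite-sum optimization via incremental variance reduction,'' arXiv:2610.41615, 2026.

\bibitem{linote}
Z.~Li, ``A short note of PAGE: Optimal convergence rates for nonconvex optimization,'' arXiv:2106.09663, 2021.

\bibitem{ji}
K.~Ji, Z.~Wang, Y.~Zhou, and Y.~Liang, ``Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization,'' in \emph{Proceedings of the 36th International Conference on Machine Learning}, 2019, pp. 3100--3109.

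\end{thebibliography}

\end{document}
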